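# Finite Sample Identification of Analytic Nonlinear Systems under Non-Stochastic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of real-analytic systems from one fully observed trajectory driven by i.i.d. semi-continuous inputs. The additive disturbance may be any sequence that does not react to the inputs and keeps the state in a given compact set. For linearly parameterized systems we prove a dichotomy. Either some disturbance makes a combination of the features independent of the inputs, and then it defeats every exploration policy, or a nearly linear-time estimator attains the rate $O(1/\sqrt T)$ against every disturbance. We then drop all identifiability conditions and allow nonlinear parameterizations. For each fixed $k$, the $k$-step responses to all alternative inputs can still be predicted with time-averaged error $\tilde O(1/\sqrt T)$. For polynomial systems of cascade degree $d$ whose memory fades at rate $\rho$, the response to an entire fresh random input sequence can be predicted at the rate $\tilde O(T^{-\alpha})$, where $\alpha=\frac{\log(1/\rho)}{2\log(d/\rho)}$. In the worst case, active exploration cannot improve this exponent.

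**Index Terms.** System identification, non-asymptotic analysis, non-stochastic disturbances, instrumental variables, counterfactual prediction.

## I. Introduction

Random inputs identify linear and bilinear systems at the rate $1/\sqrt T$ [2], [3]. Consider the larger class of linearly parameterized nonlinear (LPN) systems,
$$x_{t+1}=\Theta_*\phi(x_t,u_t)+w_t .$$
Mania, Jordan and Recht [4] showed that such non-active exploration can fail in this class. Musavi, Guo, Dullerud and Li [1] showed that it succeeds when $\phi$ is real-analytic.

The theorem in [1] asks two things of the disturbance. It must be i.i.d. with zero mean, so that least squares is consistent. It must also be semi-continuous on the whole state space, so it is the disturbance that explores the state. Wind, load changes and drift need not have either property. A constant disturbance already makes least squares inconsistent (Section VI). This raises the following question.

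*Q: what can non-active exploration learn about an analytic system when the input is the only source of randomness?*

In a linear system, superposition separates the response to the input from the response to the disturbance. In a nonlinear system, the first response depends on the unknown disturbance. Moreover, every candidate model fits the data exactly, because its residuals can be declared to be the disturbance.

**Contributions.** We assume throughout that the state is observed and bounded, and that the disturbance is additive and does not react to the inputs.

- We give a necessary and sufficient condition for an analytic LPN system to be identifiable against all such disturbances. It is the same for i.i.d. semi-continuous inputs and for active exploration (Theorems 1 and 2).
- Under this condition, a *replay estimator* attains the rate $O(1/\sqrt T)$ by solving $O(\log T)$ linear systems (Theorem 2).
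- Without the condition, and for any analytic parameterization, one trajectory still determines what other inputs would have done over a fixed horizon. The time-averaged error is $\tilde O(1/\sqrt T)$ (Theorem 3).
- For polynomial systems with exponentially fading memory, we find the worst-case exponent for predicting a whole alternative trajectory (Theorem 4). It depends on the algebraic degree and the memory rate, and not on the Lipschitz constant.

The last two results use a second estimator, for which we claim no computational efficiency.

**Related Work.** The closest work is [1], from which we take the model and the semi-continuity condition. We also use its way of combining zero sets of analytic functions with compactness. Noise-free results on generic inputs for analytic systems include [5], [6].

Randomization against arbitrary noise was used for regression by Goldenshluger and Polyak [7]. It was developed for linear dynamics by Simchowitz, Boczar and Recht [8] and by Hazan, Kakade and Singh [9]. The nonlinear results in [10]–[12] allow attacks that may be adaptive, but they require sparse attack times or a stochastic centering condition. Lin et al. [13] allow exogenous disturbances, and assume noisy measurements of the unknown part of the dynamics. We know of no earlier finite-sample identification theorem for analytic LPN systems with persistent non-stochastic disturbances.

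Several of our tools have precedents. Simulating instruments with an iteratively refined model is classical [14], [15]. Replaying recovered disturbances is standard in non-stochastic control [9]. Testing a model through the independence of its residuals from a randomized treatment is the idea of G-estimation [16]. Building an estimator from pairwise tests follows [17]. The new ingredients are the triangular error analysis in Section IV and the orbit-length statistic in Section V.

**Outline.** Section II formulates the problem. Section III states the identification results, and Section IV proves them. Section V treats prediction without identifiability, with proofs in the Appendix. Section VI gives counterexamples.

**Notations.** For vectors, $\|\cdot\|$ is the maximum norm. For matrices, $\|\cdot\|_F$ is the Frobenius norm. Positive constants $C,c$ may change between lines. They never depend on $T$, on the failure probability $\delta$, or on the disturbance. The notation $\tilde O$ hides powers of $\log T$.

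## II. Problem Formulation and Preliminaries

We consider the system
$$x_{t+1}=f_{\Theta_*}(x_t,u_t)+w_t,\qquad f_\Theta=f_0+\Theta\phi . \tag{1}$$
The maps $f_0$ and $\phi$ are known, and $\Theta_*\in\mathbb R^{n_x\times n_\phi}$ is unknown. Inputs lie in a compact set $\mathcal U\subset\mathbb R^{n_u}$. The data are $x_0,u_0,\dots,u_{T-1},x_T$. An *exploration policy* is any rule, possibly randomized, that selects $u_t\in\mathcal U$ from the data available at time $t$.

### Conditions and Assumptions

**Condition on the dynamics.**

**Assumption 1 (Analyticity).** The maps $f_0$ and $\phi$ are real-analytic on $\mathbb R^{n_x+n_u}$.

**Condition on the inputs.** As in [1], a distribution is *semi-continuous* if it is not concentrated on a Lebesgue null set.

**Assumption 2 (Non-Active Exploration).** The inputs are i.i.d. with a known semi-continuous law $\nu$ on $\mathcal U$.

The support of $\nu$ may be a very small part of $\mathcal U$. A perturbed analytic controller $\pi(x_t)+\eta_t$ is covered by absorbing $\pi$ into $f_0,\phi$ and treating $\eta_t$ as the input.

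Products of semi-continuous laws are semi-continuous [1, Appendix B]. A nonzero analytic function on a connected open set has a null zero set. Together these give the following fact.

**(Z)** *If a real-analytic function on a connected neighborhood of $\mathcal U^k$ vanishes $\nu^k$-almost surely, then it vanishes identically.*

**Condition on the disturbances.** Fix a compact set $\mathcal X\subset\mathbb R^{n_x}$.

**Definition 1 (Admissible Scenario).** A *scenario* is a sequence $\omega=(x_0,w_0,w_1,\dots)$. Let $x_t(u;\omega)$ be the solution of (1) under the input sequence $u$. The scenario is *admissible* if $x_t(u;\omega)\in\mathcal X$ for all $t$ and all $u\in\mathcal U^{\mathbb N}$. The set of admissible scenarios is denoted by $\Omega$.

**Assumption 3 (Exogenous Disturbance, Bounded State).** The data are generated by a fixed, unknown $\omega\in\Omega$.

Random disturbances that are independent of the inputs are covered by conditioning. Under the local input-to-state stability assumption of [1], a suitable ball $\mathcal X$ makes every sequence with $x_0=0$ and $\|w_t\|\le w_{\max}$ admissible.

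## III. Theoretical Results

### A. An Exact Excitation Condition

**Definition 2 (Silent Direction).** A unit vector $v\in\mathbb R^{n_\phi}$ is *silent* in $\omega$ if, for every $t$, the number $v^\top\phi(x_t(u;\omega),u_t)$ does not depend on $u\in\mathcal U^{\mathbb N}$.

The excitation produced by the input alone is measured by
$$\Gamma_k(\omega)=\sum_{j=0}^{k-1}\operatorname{Cov}_{u\sim\nu^{k}}\big[\phi(x_j(u;\omega),u_j)\big].$$

**Theorem 1 (Dichotomy).** Under Assumptions 1–3, exactly one of the following holds.

(a) There are $k\ge1$ and $\lambda>0$ such that $\Gamma_k(\omega)\succeq\lambda I$ for all $\omega\in\Omega$.

(b) Some direction $v$ is silent in some $\omega\in\Omega$.

In case (b), for every $a\in\mathbb R^{n_x}$, the parameter $\Theta_*+av^\top$ has an admissible scenario that reproduces the trajectory of $(\Theta_*,\omega)$ under every input sequence. Hence no exploration policy distinguishes these parameters.

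The proof is in Section IV-A. Case (a) can often be checked by a rank computation.

**Corollary 1.** Under Assumptions 1–3, suppose that $1,\phi_1,\dots,\phi_{n_\phi}$ are linearly independent. Suppose also that for each $\omega\in\Omega$ there is a $t$ such that $u\mapsto x_t(u;\omega)$ has Jacobian of rank $n_x$ at some point. Then case (a) holds.

**Example 1 (Mechanical Systems).** Let $h>0$ and
$$q_{t+1}=q_t+h\dot q_t+w_{t,1},\qquad \dot q_{t+1}=F(q_t,\dot q_t)+G(q_t)u_t+w_{t,2},$$
with $G(q)$ invertible for all $q$. The Jacobian of $(u_0,u_1)\mapsto(q_2,\dot q_2)$ is block triangular, with diagonal blocks $hG(q_0)$ and $G(q_1)$. So the rank condition holds for every disturbance. This includes the pendulum of [1].

### B. Convergence Rate of the Replay Estimator

Fix a window length $k$, and let $N=T-k+1$. Draw virtual inputs $u'_0,\dots,u'_{T-1}$ independently from $\nu$. They are never applied to the plant. For a candidate $\Theta$ and $0\le\tau<N$, replay the window starting at $\tau$ with the virtual inputs and the residuals of $\Theta$:
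$$\tilde x_{\tau,0}=x_\tau,\qquad \tilde x_{\tau,j+1}=f_\Theta(\tilde x_{\tau,j},u'_{\tau+j})+x_{\tau+j+1}-f_\Theta(x_{\tau+j},u_{\tau+j}). \tag{2}$$
Write $\phi_t=\phi(x_t,u_t)$. For $0\le j<k$, define the instruments $\zeta_{\tau,j}(\Theta)=\phi_{\tau+j}-\phi(\tilde x_{\tau,j},u'_{\tau+j})$ and the matrices
$$M_j(\Theta)=\frac1N\sum_{\tau}\sum_{i\le j}\big(x_{\tau+i+1}-f_\Theta(x_{\tau+i},u_{\tau+i})\big)\zeta_{\tau,i}(\Theta)^\top,$$
$$G_j(\Theta)=\frac1{2N}\sum_{\tau}\sum_{i\le j}\zeta_{\tau,i}(\Theta)\zeta_{\tau,i}(\Theta)^\top .$$

Given $\mu\in(0,1)$, set $\mu_j=\mu^{4^{k-1-j}}$. One *sweep* consists of the updates
$$\Theta\leftarrow\Theta+M_j(\Theta)\big(G_j(\Theta)+\mu_jI\big)^{-1},\qquad j=0,\dots,k-1. \tag{3}$$
The *replay estimator* $\hat\Theta_T$ is the result of $\lceil\log_2T\rceil$ sweeps started from $\Theta=0$.

**Theorem 2 (Convergence Rate).** Let Assumptions 1–3 hold. Suppose that case (a) holds with constants $(k,\lambda)$, and that $\|\Theta_*\|_F\le R$ with $R>0$. There is $\bar\mu>0$ such that each $\mu\in(0,\bar\mu]$ admits a constant $C$ with the following property. If $\delta\in(0,1)$ and $T\ge C\log(2/\delta)$, then with probability at least $1-\delta$,
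$$\|\hat\Theta_T-\Theta_*\|_F\le C\sqrt{\frac{\log(2/\delta)}{T}} .$$
Here $\bar\mu$ depends only on $f_0,\phi,\mathcal X,\mathcal U,R,k,\lambda$, and $C$ depends only on these and $\mu$.

The proof is in Section IV-B. We make three comments.

First, Theorems 1 and 2 show that if any active policy identifies the system against all admissible disturbances, then i.i.d. inputs of arbitrarily small amplitude do so too.

Second, the dependence on $T$ matches the least-squares rate of [1] for i.i.d. zero-mean noise. It cannot be improved in general (Appendix D).

Third, the estimator uses $O(k^2T\log T)$ evaluations of the model and $k\lceil\log_2T\rceil$ linear solves. As in [1], the excitation constants come from compactness. Our bound on $C$ is doubly exponential in $k$. In Example 1, with features as in Corollary 1, $k=3$ suffices.

## IV. Main Proofs

### A. Proofs of Theorem 1 and Corollary 1

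**Step 1: Preparation.** In an admissible scenario, each $w_t$ lies in the compact set $\mathcal X-f_{\Theta_*}(\mathcal X\times\mathcal U)$. Admissibility is a closed condition, so $\Omega$ is compact in the product topology. The function $\gamma_k(v,\omega)=v^\top\Gamma_k(\omega)v$ is continuous and nondecreasing in $k$.

**Step 2: The alternatives.** If $v$ is silent in $\omega$, then $\gamma_k(v,\omega)=0$ for all $k$. The converse holds by (Z). Thus (b) excludes (a).

If (b) fails, the increasing open sets $\{\gamma_k>0\}$ cover the product of the unit sphere with $\Omega$. By compactness, one of them is the whole product. The minimum of that $\gamma_k$ is the required $\lambda$.

**Step 3: Indistinguishability.** In case (b), let $c_t$ be the constant value of $v^\top\phi(x_t(u;\omega),u_t)$. Replace $\Theta_*$ by $\Theta_*+av^\top$ and $w_t$ by $w_t-ac_t$. By induction on $t$, no trajectory changes. In particular, the new scenario is admissible for the new parameter. ∎

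For Corollary 1, suppose that $v$ is silent in $\omega$. By (Z), $v^\top\phi(x_t(u;\omega),u_t)$ is constant over all real inputs. For a suitable $t$, the image of $u\mapsto(x_t(u;\omega),u_t)$ contains an open set. So $v^\top\phi$ is constant on that set, and hence everywhere. This contradicts linear independence. ∎

### B. Proof of Theorem 2

We use a standard bound for overlapping windows.

**Lemma 1.** Let $(\mathcal F_\tau)$ be a filtration. Suppose that $Y_\tau$ is $\mathcal F_{\tau+k}$-measurable, $|Y_\tau|\le V$, and $\mathbb E[Y_\tau\mid\mathcal F_\tau]=0$. Then, for $s>0$,
$$\mathbb P\Big(\frac1N\sum_{\tau<N}Y_\tau\ge s\Big)\le \exp\Big(-\frac{Ns^2}{2kV^2}\Big).$$

*Proof.* Each residue class of $\tau$ modulo $k$ gives a martingale difference sequence. Apply Hölder's inequality across the classes and Hoeffding's lemma within each class. This gives $\mathbb E\exp(\beta\sum_\tau Y_\tau)\le\exp(\beta^2kNV^2/2)$. Chernoff's bound completes the proof. ∎

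Below, constants may depend on $k$, and a star denotes evaluation at $\Theta_*$.

**Step 1: Concentration at the true parameter.** Let $\mathcal F_\tau$ be generated by $(u_t,u'_t)_{t<\tau}$. The restarted scenario $\omega_\tau=(x_\tau,w_\tau,w_{\tau+1},\dots)$ is admissible and $\mathcal F_\tau$-measurable.

At $\Theta_*$, the residuals in (2) are the true disturbances. Given $\mathcal F_\tau$, the observed window and the replayed window are therefore independent and identically distributed. Consequently,
$$w_{\tau+j}\zeta_{\tau,j}^{*\top},\qquad \big(\phi_{\tau+j}-\tfrac12\zeta^*_{\tau,j}\big)\zeta_{\tau,j}^{*\top},\qquad \tfrac12\sum_{i<k}\zeta^*_{\tau,i}\zeta_{\tau,i}^{*\top}-\Gamma_k(\omega_\tau)$$
all have conditional mean zero. They are also bounded.

Apply Lemma 1 to each entry and its negative. For $T\ge2k$, with probability at least $1-\delta$, the averages of all these matrices over $\tau$ have Frobenius norm at most
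$$\epsilon=C\sqrt{\log(2/\delta)/T}.$$
We work on this event. The lower bound on $T$ ensures that $\epsilon\le\min(\lambda/2,R\mu_0^2)$. In particular, $G^*_{k-1}\succeq\lambda I/2$.

**Step 2: Triangular structure of the replay error.** Let $\Delta=\Theta_*-\Theta$, and suppose that $\|\Delta\|_F\le2R$. Define the nondecreasing family of seminorms
$$|\Delta|_j=\|\Delta(G_j^*)^{1/2}\|_F,\qquad |\Delta|_{-1}=0 .$$
All replays lie in a fixed ball, on which $f_\Theta$ and $\phi$ are uniformly Lipschitz. By (2),
$$\tilde x_{\tau,j+1}-\tilde x^*_{\tau,j+1}=f_\Theta(\tilde x_{\tau,j},u'_{\tau+j})-f_\Theta(\tilde x^*_{\tau,j},u'_{\tau+j})+\Delta\zeta^*_{\tau,j}.$$
Induction gives $\|\zeta_{\tau,j}(\Theta)-\zeta^*_{\tau,j}\|\le C\sum_{i<j}\|\Delta\zeta^*_{\tau,i}\|$. By Cauchy–Schwarz, the average of this bound over $\tau$ is at most $C|\Delta|_{j-1}$. The key point is that the index is $j-1$ rather than $j$.

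The residual of $\Theta$ at time $t$ is $w_t+\Delta\phi_t$. Replacing each instrument by its starred version and using Step 1, we obtain
$$\|G_j(\Theta)-G_j^*\|_F\le C|\Delta|_{j-1},\qquad \|M_j(\Theta)-\Delta G_j(\Theta)\|_F\le C(\epsilon+|\Delta|_{j-1}). \tag{4}$$

**Step 3: One update.** After update $j$ in (3), the error is
$$\Delta^+=\big(\mu_j\Delta-[M_j(\Theta)-\Delta G_j(\Theta)]\big)\big(G_j(\Theta)+\mu_jI\big)^{-1}.$$
The inverses of $G_j(\Theta)+\mu_jI$ and $G_j^*+\mu_jI$ differ by at most $\mu_j^{-2}\|G_j(\Theta)-G_j^*\|_F$. Since $G_j^*$ is bounded, (4) gives a constant $C_0$, independent of $\mu$, such that
$$\Delta^+=\mu_j\Delta(G_j^*+\mu_jI)^{-1}+E,\qquad \max(\|E\|_F,|E|_j)\le \frac{C_0(\epsilon+|\Delta|_{j-1})}{\mu_j}. \tag{5}$$
The first term in (5) has Frobenius norm at most $\|\Delta\|_F$. Its $j$-th seminorm is at most $\sqrt{\mu_j}\|\Delta\|_F$.

**Step 4: One sweep.** Set
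$$\bar\mu=\min\{1/16,\ \lambda/16,\ (4kC_0)^{-2}\}.$$
Let $\Delta_0$ be the error at the start of a sweep, with $\|\Delta_0\|_F\le R$. Let $\Delta_{j+1}$ be the error after update $j$, and put $\kappa=\max(\|\Delta_0\|_F,\epsilon/\mu_0^2)\le R$. Setting $\mu_{-1}=\mu_0^4$, we have $\sqrt{\mu_{j-1}}=\mu_j^2$ for $0\le j<k$. We claim that
$$\|\Delta_j\|_F\le(1+j/k)\kappa,\qquad |\Delta_j|_{j-1}\le3\sqrt{\mu_{j-1}}\,\kappa .$$

The claim holds for $j=0$. If it holds for some $j<k$, then $\|\Delta_j\|_F\le2R$ and $\epsilon+|\Delta_j|_{j-1}\le4\mu_j^2\kappa$. The bound on $E$ in (5) is then at most $4C_0\mu_j\kappa\le\sqrt{\mu_j}\,\kappa/k$. Both inequalities follow for $j+1$.

In the last update we use $G_{k-1}^*\succeq\lambda I/2$ and $\mu_{k-1}=\mu$. This gives
$$\|\Delta_k\|_F\le\frac{2\mu}{\lambda}\cdot2\kappa+\sqrt\mu\,\kappa\le\frac\kappa2 .$$

**Step 5: Conclusion.** After $n$ sweeps, the error is at most $\max(2^{-n}R,\epsilon/\mu_0^2)$. Taking $n=\lceil\log_2T\rceil$ proves the theorem. ∎

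## V. Convergence Rates of Counterfactual Prediction

A silent direction hides a parameter, but it does not change the response to any input. So one may hope to learn that response in both cases of Theorem 1. The difficulty lies in directions that are almost silent, because later dynamics can amplify their small effects.

In this section and the Appendix, Assumption 1 is replaced by a more general one.

**Assumption 1′.** The system is $x_{t+1}=f_{\theta_*}(x_t,u_t)+w_t$. The known map $f_\theta(x,u)$ is real-analytic in $(x,u,\theta)$ everywhere, and $\theta_*$ lies in a known compact cube $\mathcal P$.

From now on, constants do not depend on $k$ unless written $C_k$.

### A. The Orbit Estimator

Take a known $B$ with $\mathcal X\subset[-B,B]^{n_x}$. Let $\bar f_\theta$ denote $f_\theta$ with its state argument projected onto $[-B-2,B+2]^{n_x}$.

A *window* is a triple $z=(\xi,a,b)$. It consists of states $\xi=(\xi_0,\dots,\xi_k)$, applied inputs $a\in\mathcal U^k$, and alternative inputs $b\in\mathcal U^k$. Norms of windows refer to the state part only.

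For a map $g(x,u)$, define the replay $\sigma_gz=(\xi',b,a)$ by
$$\xi'_0=\xi_0,\qquad \xi'_{i+1}=\xi_{i+1}+g(\xi'_i,b_i)-g(\xi_i,a_i). \tag{6}$$
Induction on $i$ shows that $\sigma_g\sigma_gz=z$. We write $\sigma_\theta$ for $\sigma_{\bar f_\theta}$.

The data windows are
$$z_\tau(b)=\big((x_\tau,\dots,x_{\tau+k}),(u_\tau,\dots,u_{\tau+k-1}),b\big),\qquad 0\le\tau<N.$$
By admissibility, $\sigma_{\theta_*}z_\tau(b)$ lists the states that would have occurred if $b$ had been applied from time $\tau$, under the same disturbance. The disagreement between two models is
$$\ell_{\theta\theta'}(z)=\min\{1,\|\sigma_\theta z-\sigma_{\theta'}z\|\}.$$

The *orbit* of $z$ under $(\theta,\theta')$ alternates the two replays:
$$z^0=z,\quad z^1=\sigma_\theta z^0,\quad z^2=\sigma_{\theta'}z^1,\quad z^3=\sigma_\theta z^2,\ \dots$$
If the models agree on $z$, then $z^2=z$. Otherwise the orbit drifts, and we measure how far it travels before leaving a box.

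Let $\chi(z)$ be the projection of $B+1-\|z\|$ onto $[0,1]$, and let $\chi_j=\prod_{i\le j}\chi(z^i)$. Define
$$L_{\theta\theta'}(z)=\sum_{j=0}^{T-1}\Big(1-\frac jT\Big)\chi_j\,\ell_{\theta\theta'}(z^j),$$
$$S(\theta,\theta')=\frac1N\sum_{\tau<N}\int\Big[L_{\theta'\theta}(z_\tau(b))-L_{\theta'\theta}(\sigma_\theta z_\tau(b))\Big]\,d\nu^k(b).$$
The *orbit estimator* is a measurable choice of
$$\hat\theta\in\arg\min_{\theta\in\mathcal P}\max_{\theta'\in\mathcal P}S(\theta,\theta').$$
Such a choice exists because $S$ is continuous in the parameters and the data.

### B. Fixed Horizon

**Theorem 3 (Prediction without Identifiability).** Let Assumptions 1′, 2 and 3 hold. For every $k\ge1$, $T\ge2k$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\frac1N\sum_{\tau<N}\ \sup_{b\in\mathcal U^k}\ell_{\hat\theta\theta_*}(z_\tau(b))\le C_k(\log T)^k\sqrt{\frac{\log(T/\delta)}T}.$$

The proof is in Appendices A and B. No excitation, controllability, contraction or mixing condition is needed. The supremum includes inputs far outside the support of $\nu$.

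### C. Whole Trajectories

To predict over the whole horizon, we use an exponential form of fading memory [18].

**Definition 3 (Fading Memory).** A scenario has *fading memory* with constants $(A,\rho)$, where $\rho\in(0,1)$, if
$$\|x_t(u;\omega)-x_t(u';\omega)\|\le A\rho^k$$
whenever $0\le k\le t$ and $u,u'\in\mathcal U^{\mathbb N}$ agree at times $t-k,\dots,t-1$.

**Definition 4 (Cascade Degree).** Suppose that $f_\theta$ is polynomial in $x$, with degree bounded uniformly in $(u,\theta)$. For an integer $d\ge1$, it has *cascade degree at most $d$* if the state splits into $r$ blocks with the following property. Block $l$ of $f_\theta$ involves only state blocks $1,\dots,l$, and it has degree at most $d$ in block $l$.

Total degree at most $d$ in $x$ is the case $r=1$.

A *predictor* receives the data and a fresh i.i.d. sequence $u'\sim\nu^{\mathbb N}$, and returns states $\hat x_t$. Its risk is
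$$\mathcal R_T=\mathbb E\,\frac1T\sum_{t=1}^T\min\{1,\|\hat x_t-x_t(u';\omega)\|\}.$$
Put
$$\alpha(d,\rho)=\frac{\log(1/\rho)}{2\log(d/\rho)} .$$

**Theorem 4 (Optimal Exponent).**

(i) Let Assumptions 1′, 2 and 3 hold, and let the scenario have fading memory with constants $(A,\rho)$. For all large $T$, a predictor based on $\hat\theta$ has $\mathcal R_T\le C\exp(-c\log T/\log\log T)$. If the cascade degree is at most $d$, then such a predictor, tuned with $d$ and $\rho$, has
$$\mathcal R_T\le C(\log T)^{r+3}\,T^{-\alpha(d,\rho)} .$$

(ii) For each integer $d\ge1$ there is a four-state LPN model of cascade degree at most $d$, with one unknown scalar, that has the following property. Let $\nu$ be uniform on $\mathcal U=[-1,1]$, let $\rho\in(0,1)$, and let $T$ be large. For every exploration policy and every predictor, there are a parameter and an admissible scenario with fading memory constants $(4,\rho)$ such that
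$$\mathcal R_T\ge c\,T^{-\alpha(d,\rho)}/\log T .$$

The proof is in Appendices C and D.

For $d=1$, which includes bilinear systems, the exponent is $1/2$. For $d\ge2$ it is strictly smaller, and it tends to zero as $d\to\infty$ or $\rho\to1$.

The exponent is sharp for cascade degree. The model in (ii) has total degree $d+1$. So for total degree $d\ge2$, we show only that the worst-case exponent lies between $\alpha(d,\rho)$ and $\alpha(d-1,\rho)$.

## VI. More Discussions on Assumptions

### A. Standard Estimators Need Stochastic Disturbances

Let $x_{t+1}=\theta_*x_t+u_t+w_t$, with $\theta_*=0$, $x_0=0$ and $u_t$ uniform on $[-1,1]$. Corollary 1 applies, so Theorem 2 holds.

If $w_t\equiv1$, however, least squares converges to $\mathbb E[x_t]/\mathbb E[x_t^2]=3/4$. If $w_t\equiv0$, set-membership estimation with disturbance bound $1$ never excludes any $\theta\in[-1,1]$.

### B. The Disturbance Cannot Be Allowed to React Freely

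In the same example, the bounded feedback disturbance $w_t=x_t/2$ makes $\theta_*=0$ behave exactly like $\theta_*=1/2$ with no disturbance. No policy can separate these two cases.

### C. Smoothness Cannot Replace Analyticity

Consider the example $x_{t+1}=a_*f(x_t-4)+b_*u_t+w_t$ from [1]. Here $a_*=b_*=1$, and $f(x)$ equals $e^{-1/x^2}$ for $x>0$ and zero otherwise. Take $\mathcal U=[-8,8]$ and $\mathcal X=[-10,10]$.

In every admissible scenario, the possible values of $x_1$ cover $[-6,6]$. Hence no direction is silent. Now let $x_0=0$, $w\equiv0$, and let $\nu$ be uniform on $[-2,2]$. The data then do not depend on $a_*$, although the response to larger inputs does. So the conclusions of Theorems 1 and 3 fail.

## VII. Conclusion

Non-active exploration of an analytic system does not need random process noise. With an observed, bounded state and exogenous additive disturbances, silent directions are the only obstacle to identifying an LPN system at the rate $1/\sqrt T$. Even when they are present, the response to other inputs can be learned. For polynomial systems with fading memory, the cascade degree and the memory rate determine the worst-case exponent.

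Open problems include an efficient version of the orbit estimator, the optimal whole-trajectory rate for non-polynomial analytic systems, and partial observation of the state.

## Appendix

### A. Analysis of the Orbit Estimator

Define the orbit length and the average disagreement by
$$V=1+\sup_{\theta,\theta',z}\sum_{j=0}^T\chi_j\,\ell_{\theta\theta'}(z^j),\qquad \mathcal E(\theta,\theta')=\frac1N\sum_{\tau<N}\int\ell_{\theta\theta'}(z_\tau(b))\,d\nu^k(b).$$

**Proposition 1.** Let Assumptions 1′, 2 and 3 hold, and let $T\ge2k$. With probability at least $1-\delta$,
$$\mathcal E(\hat\theta,\theta_*)\le CkV\sqrt{\log(T/\delta)/T}.$$
Moreover, $V\le(Ck\log T)^k$. If the cascade degree is at most $d$, then $V\le Ck^{r+1}d^k$.

*Proof.*

**Step 1: A telescoping inequality.** Let $z$ be a data window, so that $\chi(z)=1$. The orbit of $\sigma_\theta z$ under $(\theta',\theta)$ is $z^1,z^2,\dots$. Since $\ell_{\theta\theta'}=\ell_{\theta'\theta}$,
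$$L_{\theta\theta'}(z)-L_{\theta'\theta}(\sigma_\theta z)=\ell_{\theta\theta'}(z)-\frac1T\sum_{j=1}^T\chi_j\ell_{\theta\theta'}(z^j)\ge\ell_{\theta\theta'}(z)-\frac VT .$$
Add the same inequality with $\theta$ and $\theta'$ exchanged, and average over $\tau$ and $b$. This gives
$$2\mathcal E(\theta,\theta')\le S(\theta,\theta')+S(\theta',\theta)+2V/T .$$
By the definition of $\hat\theta$, both $S(\hat\theta,\theta_*)$ and $S(\theta_*,\hat\theta)$ are at most $\max_{\theta'}S(\theta_*,\theta')$. Hence
$$\mathcal E(\hat\theta,\theta_*)\le\max_{\theta'}S(\theta_*,\theta')+V/T. \tag{7}$$

**Step 2: Sensitivity of orbits.** Let $g_0,g_1$ be $\Lambda$-Lipschitz in $x$, with $\Lambda\ge1$. Let $h_0,h_1$ be uniformly within $\eta$ of them. Compare the alternating orbits $z^j$ and $\check z^j$ of the two pairs, started from the same window.

Let $e_i$ be the largest difference between their $i$-th states over $j\le T$. Summing (6) along the orbits gives
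$$e_0=0,\qquad e_{i+1}\le2T(\Lambda e_i+\eta).$$
Therefore
$$\max_{j\le T}\|z^j-\check z^j\|\le(4\Lambda T)^k\eta. \tag{8}$$
The maps $\bar f_\theta$ are uniformly Lipschitz in $x$ and $\theta$, so (8) applies to them.

Set $z^{-1}=\sigma_{\theta'}z$. Because both replays are involutions,
$$\ell_{\theta\theta'}(z^j)=\min\{1,\|z^{j+1}-z^{j-1}\|\},\qquad j\ge0. \tag{9}$$
The function $L_{\theta\theta'}(z)$ has $T$ summands, each a product of at most $T+1$ factors in $[0,1]$. By (8) and (9), it is $(CT)^{k+2}$-Lipschitz in $(\theta,\theta')$, uniformly in $z$.

**Step 3: Concentration.** Condition on $u_0,\dots,u_{\tau-1}$, and let $b\sim\nu^k$. The applied and alternative input blocks are exchangeable. So $z_\tau(b)$ and $\sigma_{\theta_*}z_\tau(b)$ have the same conditional law.

For fixed $\theta'$, the summands of $S(\theta_*,\theta')$ therefore satisfy Lemma 1 with bound $V$. Take a net of $\mathcal P$ with mesh $(CT)^{-k-3}$. The logarithm of its size is at most $Ck\log T$. A union bound and Step 2 show that, with probability at least $1-\delta$,
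$$\max_{\theta'}S(\theta_*,\theta')\le CV\sqrt{\frac{k\,(k\log T+\log(1/\delta))}{T}}+\frac2T .$$
Together with (7), this proves the first claim.

**Step 4: Orbits of polynomial models.** Let $g_0,g_1$ be polynomials of degree at most $d$ in $x$, without projection. We claim that the states $\xi_i^{2m}$ and $\xi_i^{2m+1}$ of their orbit are polynomials in $m$ of degree at most $D_i$, where
$$D_0=0,\qquad D_{i+1}=dD_i+1 .$$
This is the classical polynomial growth of iterates of a unipotent triangular map. The claim holds for $i=0$, since $\xi_0$ never changes. By (6),
$$\xi_{i+1}^{2m+1}-\xi_{i+1}^{2m}=g_0(\xi_i^{2m+1},b_i)-g_0(\xi_i^{2m},a_i),$$
$$\xi_{i+1}^{2m+2}-\xi_{i+1}^{2m+1}=g_1(\xi_i^{2m+2},a_i)-g_1(\xi_i^{2m+1},b_i).$$
Both increments are polynomials in $m$ of degree at most $dD_i$. Summation raises the degree by at most one, which proves the claim. In particular, $D_k\le kd^{k-1}$.

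For a cascade of total degree at most $q$, the same argument bounds the degree $D_i^l$ of block $l$ by
$$D_{i+1}^l\le dD_i^l+q\max_{l'<l}D_i^{l'}+1,$$
where an empty maximum is zero. Induction on $l$ gives $D_i^l\le Ci^ld^i$. So all degrees are at most $Ck^rd^k$.

**Step 5: Length of polynomial orbits.** If $\|z\|>B+1$, the sum defining $V$ vanishes. Otherwise, let $J\le T$ be maximal such that $\|z^j\|\le B+1$ for all $j\le J$. Terms with $j>J$ vanish. By (9), the sum is at most
$$2+\sum_{j=1}^{J-1}\|z^{j+1}-z^{j-1}\|. \tag{10}$$

The projection in $\bar f_\theta$ is inactive on $z^0,\dots,z^J$. So for a polynomial model, Step 4 applies to this part of the orbit.

A polynomial sequence of degree at most $D\ge1$ splits into at most $D$ monotone runs. Within the box, each run has variation at most $2(B+1)$. We sum over the two parities and the $kn_x$ moving coordinates. This bounds (10) by $2+4kn_x(B+1)D$. With $D=Ck^rd^k$, we obtain $V\le Ck^{r+1}d^k$.

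**Step 6: Length of analytic orbits.** A function that is analytic near a compact cube can be approximated on the cube within $Ce^{-cd}$ by polynomials of total degree $d$ [19]. Apply this to $f$ on a cube containing $[-B-2,B+2]^{n_x}\times\mathcal U\times\mathcal P$. Take $d=\lceil Ck\log T\rceil$, so that the right side of (8) is at most $1/T$.

Project the state arguments of the approximants in the same way as for $\bar f_\theta$. Their orbit stays within $1/T$ of the original orbit. Up to index $J$ it therefore lies in the box of radius $B+2$, where the projection is inactive. The argument of Step 5 now bounds (10) by $4+4kn_x(B+2)\,kd^{k-1}$. Hence $V\le(Ck\log T)^k$. ∎

### B. Proof of Theorem 3

We pass from random inputs to all inputs with a Bernstein-type inequality for analytic families. Inequalities of this kind are known [20]. We include a proof of the form we need.

**Lemma 2.** Let $F(y,b)$ be a vector-valued function that is real-analytic everywhere, and let $Q$ be a compact cube. There is a constant $C_F$ such that, for all $y\in Q$,
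$$\sup_{b\in\mathcal U^k}\|F(y,b)\|\le C_F\int\|F(y,b)\|\,d\nu^k(b).$$

*Proof.* Let $K\supset\mathcal U^k$ be a compact cube. Choose a compact complex box $K'$ containing $K$ in its interior, such that $F$ extends holomorphically near $Q\times K'$. The functions
$$m(y)=\max_K\|F(y,\cdot)\|,\qquad m'(y)=\max_{K'}\|F(y,\cdot)\|$$
are continuous and subanalytic on $Q$. We first show that $m'\le Cm$.

Suppose not. Then the bounded subanalytic set
$$\{(y,t)\in Q\times(0,1]:m(y)<t\,m'(y)\}$$
has a point $(y_0,0)$ in its closure. The curve selection lemma [21] states that each point in the closure of a subanalytic set is the value at $s=0$ of an analytic arc that lies in the set for small $s>0$. Let $(y(s),t(s))$ be such an arc.

Since $m'(y(s))>0$ for small $s>0$, we can write $F(y(s),b)=s^nH(s,b)$, with $H$ holomorphic and $H(0,\cdot)\not\equiv0$. The function $H(0,\cdot)$ cannot vanish on all of $K$. So $m(y(s))/m'(y(s))$ has a positive limit as $s\downarrow0$. This contradicts $t(s)\to0$.

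Now suppose that the lemma fails. Then there are points $y_n$ such that the functions $F(y_n,\cdot)/m(y_n)$ tend to zero in $L^1(\nu^k)$. They are uniformly bounded on $K'$. By Montel's theorem, a subsequence converges locally uniformly in the interior of $K'$. The limit is analytic, has maximum norm one on $K$, and vanishes $\nu^k$-almost surely. This contradicts (Z). ∎

Apply Lemma 2 with $y=(\theta,\theta',\xi,a)$. Let $F$ be the difference between the states of the unprojected replays $\sigma_{f_\theta}z$ and $\sigma_{f_{\theta'}}z$.

Take a data window and $\theta'=\theta_*$. The true replay stays in $\mathcal X$. If either the projected or the unprojected $\theta$-replay is within distance one of it, then the projection is inactive and these two $\theta$-replays coincide. Hence $\ell_{\theta\theta_*}=\min\{1,\|F\|\}$.

Since $F$ is bounded on the relevant compact set, it follows that
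$$\sup_{b\in\mathcal U^k}\ell_{\theta\theta_*}(z_\tau(b))\le C_k\int\ell_{\theta\theta_*}(z_\tau(b))\,d\nu^k(b)$$
for all $\theta\in\mathcal P$ and all $\tau$. Proposition 1 completes the proof. ∎

### C. Proof of Theorem 4(i)

For $t\ge k$, let $\hat x_t$ be the last state of $\sigma_{\hat\theta}z_{t-k}(u'_{t-k},\dots,u'_{t-1})$. For $t<k$, let $\hat x_t=0$.

With $\theta_*$ in place of $\hat\theta$, this last state is the true response to an input sequence that agrees with $u'$ at the last $k$ times. It is therefore within $A\rho^k$ of $x_t(u';\omega)$. Proposition 1 with $\delta=1/T$ gives
$$\mathcal R_T\le\frac{k+1}T+A\rho^k+CkV\sqrt{\frac{\log T}T}.$$

In the analytic case, take $k=\lfloor\log T/(8\log\log T)\rfloor$. For large $T$ we have $V\le(\log T)^{2k}\le T^{1/4}$, and the first bound follows.

In the polynomial case, take $k=\lceil\log T/(2\log(d/\rho))\rceil$. Then $\rho^k\le T^{-\alpha}$ and $d^k/\sqrt T\le d\,T^{-\alpha}$. The second bound follows from $V\le Ck^{r+1}d^k$. ∎

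### D. Proof of Theorem 4(ii)

The system contains two nearby orbits of a Chebyshev map. The learner sees both orbits, but cannot tell which one was displaced by the input.

**Step 1: The model.** Let $P_n$ be the Chebyshev polynomial, defined by $P_n(\cos\vartheta)=\cos n\vartheta$. Then $P_d\circ P_n=P_{dn}$, and $|P_n'|\le2n$ on $[-1/2,1/2]$. For the state $x=(g,h,y,y')$ and $\theta\in[0,1]$, set
$$\psi=gu+h\,[P_d(y')-P_d(y)],\qquad f_\theta=\big(0,\ 0,\ -\theta\psi,\ (1-\theta)\psi\big).$$
The blocks $(g,h)$ and $(y,y')$ show that the cascade degree is at most $d$. Take $\mathcal X=[-1,1]^4$.

**Step 2: The scenarios.** Put
$$\epsilon=\frac1{8\pi\sqrt T},\qquad K=1+\Big\lfloor\frac{\log(1/\epsilon)}{\log(d/\rho)}\Big\rfloor,\qquad D=d^{K-1}.$$
Then $\epsilon d^j\le\rho^j$ for $0\le j<K$. Also $\epsilon D\ge\epsilon^{2\alpha}/d$, and $\epsilon D\to0$ as $T\to\infty$.

Start from $x_0=(\epsilon,0,0,0)$. Choose the first two disturbance coordinates so that $(g_t,h_t)=(\epsilon,0)$ when $K$ divides $t$, and $(g_t,h_t)=(0,1)$ otherwise. Given numbers $s_l\in[-1/4,1/4]$, let both remaining coordinates of $w_{lK+j}$ equal $P_{d^j}(s_l)$, for $0\le j<K$.

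For $\theta\in\{0,1\}$ and $0\le j<K$, induction on $j$ gives
$$y_{lK+j+1}=P_{d^j}(s_l-\theta\epsilon u_{lK}),\qquad y'_{lK+j+1}=P_{d^j}\big(s_l+(1-\theta)\epsilon u_{lK}\big). \tag{11}$$
So these scenarios are admissible.

The state in (11) depends on the inputs only through $u_{lK}$. As $u_{lK}$ varies, it changes by at most $4\epsilon d^j\le4\rho^j$. Two input sequences that agree at the last $k$ times can differ at time $lK$ only if $k\le j$. This proves fading memory with constants $(4,\rho)$.

**Step 3: The two parameters are hard to distinguish.** Draw the $s_l$ independently from the density $p(s)=4\cos^2(2\pi s)$ on $[-1/4,1/4]$. Since $\int((\sqrt p)')^2=4\pi^2$, the Hellinger affinity between $p$ and its shift by $\beta$ is at least $1-2\pi^2\beta^2$.

Let $o_l=s_l-\theta\epsilon u_{lK}$. By (11), the observed states are the same function of the inputs and the $o_l$ under both parameters. Given the past and $u_{lK}$, the two conditional densities of $o_l$ differ by a shift of at most $\epsilon$. The policy is the same under both parameters.

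Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws of the data, the fresh inputs and the prediction. Integrating backward in time shows that their affinity is at least $(1-2\pi^2\epsilon^2)^T\ge1-2\pi^2\epsilon^2T$. Therefore
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le2\pi\epsilon\sqrt T=1/4 .$$

**Step 4: The correct predictions differ.** At time $t=(l+1)K$, the third coordinate of $x_t(u';\omega)$ equals
$$P_D(o_l)\ \text{ if }\theta=0,\qquad P_D\big(o_l+\epsilon(u_{lK}-u'_{lK})\big)\ \text{ if }\theta=1 .$$

Under $\mathbb P_0$, the angle $\arccos o_l$ has density at most $4$. The set $\{\vartheta\in[0,\pi]:|\sin D\vartheta|<1/64\}$ has length at most $\pi/64$. Also, $|u_{lK}-u'_{lK}|<1/4$ has probability at most $1/4$. So with $\mathbb P_0$-probability at least $1/2$,
$$|\sin(D\arccos o_l)|\ge1/64\quad\text{and}\quad|u_{lK}-u'_{lK}|\ge1/4 .$$

Between the two arguments of $P_D$, the function $D\arccos$ varies by at most $4\epsilon D$. This is less than $1/128$ for large $T$. On the event above, we therefore have $|P_D'|\ge D/128$ on that interval, and the two targets differ by at least $\epsilon D/512$.

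**Step 5: Conclusion.** The event in Step 4 has mass at least $1/4$ under $\min(\mathbb P_0,\mathbb P_1)$. By the triangle inequality, the two expected losses at time $(l+1)K$ sum to at least $\epsilon D/2048$.

There are $\lfloor T/K\rfloor$ such times. The risk, averaged over $\theta\in\{0,1\}$ and the $s_l$, is thus at least
$$c\,\epsilon D/K\ge c\,T^{-\alpha}/\log T.$$
Some fixed $\theta$ and some fixed sequence $(s_l)$ attain this bound. ∎

Step 3 also applies to $x_{t+1}=\theta u_t+w_t$, with $\theta\in\{0,\epsilon\}$ and $w_t$ drawn independently from $p$. This system is in case (a) of Theorem 1. So the rate $1/\sqrt T$ in Theorem 2 cannot be improved in general, even by active exploration.
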